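\documentclass[twocolumn,pre]{revtex4}
\usepackage{amsfonts, amsmath}

\begin{document}

\title{An elementary proof of the entropic bounds for Monte Carlo acceptance probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Predescu bounded the average acceptance probability of a Metropolis-Hastings sampler on both sides by means of the R\'enyi divergence $D_{1/2}$ between a trial move and its reverse. He also proved that the upper bound has the exact exponent when many independent copies of a system are updated together. We obtain both results from one estimate: with $B=\exp(-D_{1/2}/2)$, the acceptance probability for $n$ copies lies between $B^{n+1}/(n+1)$ and $B^n$. The lower bound is the integral of an inequality for numbers placed on a circle, whose proof consists of locating a change of sign and applying $2\sqrt{uv}\leq u+v$. No change of measure, moment estimate, or limit theorem is involved. The error bound for the exponent improves from Predescu's $O(n^{-1/2})$ to $O(n^{-1}\log n)$, and the argument extends to subsystems that are not identical.
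\end{abstract}
\maketitle

\section{Introduction}

A Metropolis-Hastings sampler enforces detailed balance by rejecting some of its trial moves. The less a move resembles its reverse, the more often it is rejected, and the discrepancy accumulates when many degrees of freedom are moved at once. Predescu \cite{Pre07} made this observation quantitative by relating the acceptance probability to an extensive entropy. The purpose of this paper is to give a simpler proof of his main result.

Let $\rho(\mathbf{x})$ be the density to be sampled and let $T(\mathbf{y}|\mathbf{x})$ be the trial density. The current and the proposed configurations have the joint density $\pi(\mathbf{x},\mathbf{y})=\rho(\mathbf{x})T(\mathbf{y}|\mathbf{x})$. We assume only that $\pi$ is non-negative and integrates to $1$. The symbols $d\mathbf{x}$ and $d\mathbf{y}$ refer to one and the same $\sigma$-finite measure, so that discrete systems are included. If $n$ independent copies of the system are subjected to a common acceptance test, the average acceptance probability is
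\begin{equation}
\label{eq:An}
\mathcal{A}_n=\int \min\Big\{\prod_{i=1}^n\pi(\mathbf{x}_i,\mathbf{y}_i),\,\prod_{i=1}^n\pi(\mathbf{y}_i,\mathbf{x}_i)\Big\}\prod_{i=1}^n d\mathbf{x}_i d\mathbf{y}_i .
\end{equation}
We write $\mathcal{A}$ for $\mathcal{A}_1$. The Bhattacharyya coefficient $B$ and the R\'enyi divergence $D_{1/2}$ are defined by
\begin{equation}
\label{eq:B}
B=e^{-D_{1/2}/2}=\int\left[\pi(\mathbf{x},\mathbf{y})\pi(\mathbf{y},\mathbf{x})\right]^{1/2}d\mathbf{x}d\mathbf{y}.
\end{equation}

The main result of Ref.~\onlinecite{Pre07} has two parts. First, every sampler satisfies
\begin{equation}
\label{eq:bounds}
\tfrac{1}{2}e^{-D_{1/2}}\leq\mathcal{A}\leq e^{-D_{1/2}/2}.
\end{equation}
Hence the acceptance probabilities of a family of samplers stay away from zero precisely when the divergences stay bounded. Second, the upper bound gives the true rate of decay for independent copies:
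\begin{equation}
\label{eq:limit}
-\lim_{n\to\infty}n^{-1}\log\mathcal{A}_n=\tfrac{1}{2}D_{1/2}.
\end{equation}
In Section~II, we prove that, for all $n\geq 1$,
\begin{equation}
\label{eq:main}
\frac{B^{n+1}}{n+1}\leq\mathcal{A}_n\leq B^n .
\end{equation}
For $n=1$, this is Eq.~(\ref{eq:bounds}), with the same constant. For $n\to\infty$, it gives Eq.~(\ref{eq:limit}).

Both parts have a history in hypothesis testing, where $\mathcal{A}_n/2$ is a Bayes error. Eq.~(\ref{eq:bounds}) is an instance of the classical comparison between that error and the Bhattacharyya coefficient \cite{Kai67, LeC73}. Its lower half is usually named after Le Cam and follows from one application of the Cauchy-Schwarz inequality. Applied to $n$ copies, however, it gives only $\mathcal{A}_n\geq B^{2n}/2$, which misses the exponent by a factor of two.

Eq.~(\ref{eq:limit}), the symmetric case of Chernoff's theorem \cite{Che52}, has therefore been treated by a second argument. The shortest version I know is the one in Section~II of Ref.~\onlinecite{Pre07}. One passes to the probability density proportional to the integrand of Eq.~(\ref{eq:B}), under which the logarithm of the Metropolis ratio has finite variance and zero mean. The fluctuations of a sum of $n$ such logarithms are then controlled by the inequalities of Jensen and Cauchy-Schwarz or, alternatively, by the law of large numbers. This change of measure is also the basis of recent proofs in coding theory \cite{Lyu25, Sha26}, where the same quantity describes the repetition of a bit over a symmetric channel. With further work, one obtains lower bounds of the form $c(B)n^{-1/2}B^n$ \cite{Ric08, Sha26}. For fixed $B$ and large $n$, these have a better prefactor than Eq.~(\ref{eq:main}).

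The present proof replaces both arguments by a single pointwise inequality. We add one spare copy of the system and observe that reversing the moves of any of the copies leaves the integral in Eq.~(\ref{eq:An}) unchanged. Reversing them one at a time, as in a hybrid argument, amounts to turning a diameter of a circle. The device of turning a diameter until the heavier side becomes the lighter one is borrowed from the bisection of necklaces \cite{Gol85, Alo86}. I have not seen it applied to the present problem, nor have I seen the lower bound in Eq.~(\ref{eq:main}) for $n>1$. The upper bound and its proof are standard.

Section~II contains the entire proof and relies on none of the results just cited. Section~III discusses the tightness of the estimate and extends it to unequal subsystems. Section~IV concludes the paper.

\section{Proof of the entropic inequalities}

The upper bound in Eq.~(\ref{eq:main}) follows by inserting $\min\{u,v\}\leq\sqrt{uv}$ into Eq.~(\ref{eq:An}).

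For the lower bound, let $N=n+1$ and place any $2N$ non-negative numbers $r_1,\ldots,r_{2N}$ around a circle, with indices read modulo $2N$. The diameter through $r_k$ and $r_{k+N}$ leaves $n$ numbers on each side. Their products are $a_k=r_{k+1}\cdots r_{k+n}$ and $a_{k+N}$. We claim that
\begin{equation}
\label{eq:circle}
2\sqrt{r_1r_2\cdots r_{2N}}\leq\sum_{k=1}^{2N}r_k\min\{a_k,a_{k+N}\}.
\end{equation}
Indeed, half a turn replaces $a_k-a_{k+N}$ by its negative, so there is an index $k$ with
\[
a_{k-1}\geq a_{k-1+N}\quad\text{and}\quad a_k\leq a_{k+N}.
\]
The terms of index $k$ and $k-1$ in the sum are then
\begin{align*}
u&=r_ka_k=r_k\cdots r_{k+N-1},\\
v&=a_{k-1+N}\,r_{k-1}=r_{k+N}\cdots r_{k+2N-1}.
\end{align*}
These are the products over two complementary halves of the circle. Thus $uv=r_1\cdots r_{2N}$, and Eq.~(\ref{eq:circle}) follows from $2\sqrt{uv}\leq u+v$.

Now put the direct and the reverse densities of $N$ copies at opposite points of the circle,
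\begin{equation}
\label{eq:choice}
r_i=\pi(\mathbf{x}_i,\mathbf{y}_i),\quad r_{i+N}=\pi(\mathbf{y}_i,\mathbf{x}_i),\quad 1\leq i\leq N,
\end{equation}
and integrate Eq.~(\ref{eq:circle}) over all the variables. The left-hand side gives $2B^N$. In the $k$th term on the right, $r_k$ involves one copy only and integrates to $1$. The product $a_k$ contains one factor from each of the other $n$ copies, and $a_{k+N}$ contains the reverses of those factors. After the names of $\mathbf{x}_i$ and $\mathbf{y}_i$ are exchanged where necessary, $\min\{a_k,a_{k+N}\}$ is the integrand of Eq.~(\ref{eq:An}). Each term therefore integrates to $\mathcal{A}_n$, and
\begin{equation}
\label{eq:done}
2B^N\leq 2N\mathcal{A}_n .
\end{equation}
This proves Eq.~(\ref{eq:main}).

Setting $n=1$ gives Eq.~(\ref{eq:bounds}). If $B>0$, taking logarithms gives
\begin{equation}
\label{eq:rate}
0\leq-\frac{\log\mathcal{A}_n}{n}-\frac{D_{1/2}}{2}\leq\frac{D_{1/2}/2+\log(n+1)}{n},
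\end{equation}
and Eq.~(\ref{eq:limit}) follows. If $B=0$, then every $\mathcal{A}_n$ vanishes and both sides of Eq.~(\ref{eq:limit}) equal $+\infty$. The proof is complete.

\section{Tightness and scope of the lower bound: examples}

Our first example shows that the factor of $B$ contributed by the spare copy cannot be removed. Consider a system with two states, of probabilities $1-\epsilon$ and $\epsilon$, and a trial move that always proposes the other state. Then $B^2=4\epsilon(1-\epsilon)$ and
\[
\mathcal{A}_n=\sum_{j=0}^n\binom{n}{j}\min\left\{\epsilon^j(1-\epsilon)^{n-j},\epsilon^{n-j}(1-\epsilon)^j\right\}.
\]
Fix an odd number $n=2m-1$ and let $\epsilon\to0$. The terms $j=m-1$ and $j=m$ add up to $\binom{2m}{m}\epsilon^m(1-\epsilon)^{m-1}$, and all other terms are $O(\epsilon^{m+1})$. Consequently,
\begin{equation}
\label{eq:example}
\lim_{\epsilon\to0}\frac{\mathcal{A}_n}{B^{n+1}}=4^{-m}\binom{2m}{m}.
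\end{equation}
For odd $n$, no bound $\mathcal{A}_n\geq c_nB^s$ with $c_n>0$ and $s<n+1$ can therefore hold for all samplers. For $n=1$, the limit is $1/2$, so the constant in Eq.~(\ref{eq:main}) is optimal as well. For large $n$, the limit is of order $n^{-1/2}$, and we make no claim that the constant $1/(n+1)$ is optimal.

The second example is a system made of $N\geq2$ independent but unequal parts, such as harmonic modes with different frequencies. Let part $i$ have the joint density $\pi_i$ and, when updated alone, the acceptance probability $\alpha_i>0$. Let $\mathcal{A}_{\mathrm{tot}}$ and $B_{\mathrm{tot}}$ refer to the update of all the parts together, and let $\mathcal{A}^{(k)}$ be the acceptance probability when only part $k$ is left out. Use $\pi_i$ in place of $\pi$ in Eq.~(\ref{eq:choice}). The terms of index $k$ and $k+N$ in Eq.~(\ref{eq:circle}) now each integrate to $\mathcal{A}^{(k)}$, whence
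\begin{equation}
\label{eq:leave}
B_{\mathrm{tot}}\leq\sum_{k=1}^N\mathcal{A}^{(k)}.
\end{equation}
Integrating the inequality $\min\{u,v\}\min\{u',v'\}\leq\min\{uu',vv'\}$, valid for non-negative numbers, shows that $\alpha_k\mathcal{A}^{(k)}\leq\mathcal{A}_{\mathrm{tot}}$. Together with the upper bound in Eq.~(\ref{eq:bounds}), this yields
\begin{equation}
\label{eq:unequal}
\frac{B_{\mathrm{tot}}}{\alpha_1^{-1}+\cdots+\alpha_N^{-1}}\leq\mathcal{A}_{\mathrm{tot}}\leq B_{\mathrm{tot}}.
\end{equation}
For instance, if each part is tuned to accept at least a fraction $\alpha$ of its own moves, then $-\log\mathcal{A}_{\mathrm{tot}}$ exceeds half the total divergence by at most $\log(N/\alpha)$.

\section{Conclusions}

The entropic bounds for a single sampler and the exact exponent for many copies are the two ends, $n=1$ and $n\to\infty$, of Eq.~(\ref{eq:main}). Le Cam's inequality by itself already had a one-line proof. What is gained here is that the exponent needs no argument of its own: the tilted measure, the logarithm of the Metropolis ratio, and the estimate of its fluctuations all disappear. Since the proof never divides by a density and integrates only non-negative functions, hard cores and compactly supported trial moves require no special treatment.

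The property that makes this possible is that the reverse density is obtained from the direct one by exchanging two variables. The argument does not give Chernoff's theorem for an arbitrary pair of densities, for which the exponent need not be $-\log B$. For the direct and reverse moves of a Metropolis-Hastings sampler, the symmetry is always present.

\end{document}
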